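# The DLRA-JMCO Filter Loses a Factor of the Dimension: Sharp Bounds for Dissipative Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case accuracy of the DLRA-JMCO filter of Kazashi, Marzouk, Nobile and Zoccolan, in its continuous-time Kalman–Bucy form, for dissipative linear signals in $\mathbb R^d$ with bounded time-dependent coefficients. Suppose that all but three eigenvalues of the exact filtering covariance are eventually below a small number $\sigma$, and that the filter has rank $4\le k\le d/2$. We first construct systems, with a constant noise covariance and one sensor, whose time-averaged covariance error in spectral norm is of order $\min\{1,d\sigma\}$ for almost every initialization. When $d\sigma$ exceeds an absolute constant, the filter has a positive Lyapunov exponent. We then prove matching upper bounds, again for almost every initialization, so the stability threshold is $\sigma\asymp1/d$. We finally show that, for constant coefficients, every stable steady state is quasi-optimal relative to rank $\lfloor k/2\rfloor$, with a dimension-free constant.

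## 1 Introduction

In large data assimilation problems, the covariance of the state given the observations is too big to store. Reduced filters keep a matrix of rank $k\ll d$ instead. They are usually justified by the observation that the exact filtering distribution stays close to a moving subspace of small dimension.

Dynamical low-rank approximation (DLRA) [1] tries to follow this subspace without access to the full solution. The DLRA-JMCO filter of [2] does so by minimizing the joint error in mean and covariance over each time step. Compared with the earlier filter of [3], its subspace equation contains an additional term driven by the model noise, which is markedly beneficial in the experiments of [2]. Its optimality is local in time, however, and its error estimate is expressed through a projection defect $\varepsilon$ that is assumed to be small. *We ask how much accuracy and stability follow from knowing only that the exact covariance is nearly of low rank.*

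For linear drift, the DLRA-JMCO covariance solves the projected Riccati equation of Le Bris and Rouchon [4]; see also [5]. The quasi-optimality theorem of [1] is local in time and needs a large $k$-th singular value. The bounds of [3, 6] assume a small defect, a limitation recently stressed in [7]. For time-invariant systems and a subspace equation without the noise term, stability is decided by the number of unstable modes [8]. In streaming linear algebra, greedy truncation is known to fail on adversarial inputs [9]. In contrast, Oja's algorithm with a random start and a suitable learning rate needs only a polylogarithmic spectral ratio [10]. One might therefore expect a generically initialized DLRA-JMCO filter to lose at most logarithmic factors.

First, we show in Section 4 that the loss can be linear in $d$, for almost every initialization. The filter can even diverge exponentially on a contracting signal whose exact filtering covariance is within $O(1/d)$ of rank three. Next, Section 5 shows that these examples are the worst possible, up to constants. Hence a fixed spectral decay $\lambda_i\le i^{-s}$, $s>1$, requires a rank of order $d^{1/s}$ to guarantee stability. Finally, Section 6 shows that the dimension factor is absent at stable steady states of time-invariant systems.

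All results concern dissipative linear signals and the exact mean and covariance equations of the filter. Sections 2 and 3 give the setting and two preliminary identities. The longer proofs are collected in the appendices.

## 2 Setting

We consider
$$
dX_t=A(t)X_t\,dt+Q(t)^{1/2}dW_t,\qquad dZ_t=H(t)X_t\,dt+dB_t, \tag{1}
$$
where $X_0\in\mathbb R^d$ is Gaussian with covariance $P_0\succ0$, and $W,B$ are standard Brownian motions, independent of each other and of $X_0$. The observation noise covariance has been absorbed into $H$. We write $S=H^\top H$.

**Assumption 1.** The coefficients are continuous and, for some $L\ge1$ and all $t\ge0$,
$$
A+A^\top\preceq-I,\qquad |A|,\ |Q|,\ |S|\le L .
$$

The exact conditional mean and covariance satisfy the Kalman–Bucy equations
$$
d\bar m_t=A\bar m_t\,dt+P_tH^\top(dZ_t-H\bar m_t\,dt),\qquad
\dot P_t=\mathcal R_t(P_t):=AP_t+P_tA^\top+Q-P_tSP_t. \tag{2}
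$$

### 2.1 The DLRA-JMCO filter

Let $\mathcal M_k$ be the manifold of positive semidefinite $d\times d$ matrices of rank $k<d$. Write $C\in\mathcal M_k$ as $U^\top\Gamma U$, where $U\in\mathbb R^{k\times d}$ has orthonormal rows, and set $\Pi=U^\top U$ and $\Pi^\perp=I-\Pi$. For linear drift, the filter of [2, Section 3.6] is
$$
\begin{aligned}
dm_t&=Am_t\,dt+C_tH^\top(dZ_t-Hm_t\,dt),\\
\dot U&=(UA^\top+\Gamma^{-1}UQ)\Pi^\perp,\qquad \dot\Gamma=U\mathcal R_t(C)U^\top,
\end{aligned} \tag{3}
$$
with deterministic $m_0$. Equivalently, its covariance solves
$$
\dot C=F_t(C):=\mathcal R_t(C)-\Delta,\qquad \Delta:=\Pi^\perp Q\Pi^\perp. \tag{4}
$$
The local defect used in [2] reduces here to $\varepsilon_t^2=\operatorname{Tr}\Delta_t$.

Let $\Psi_{t,s}$ be the transition matrix of $A-C_tS$, and let
$$
\chi=\limsup_{t\to\infty}t^{-1}\log|\Psi_{t,0}|.
$$
We call the filter *stable* if $\chi<0$, in which case it forgets $m_0$ exponentially. The error $X_t-m_t$ equals $\Psi_{t,0}(X_0-m_0)$ plus an independent centered term. Hence
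$$
\limsup_{t\to\infty}t^{-1}\log\mathbb E|X_t-m_t|^2\ge2\chi . \tag{5}
$$

### 2.2 Notation

The spectral, Frobenius and nuclear norms are $|\cdot|\le\|\cdot\|_{\mathrm F}\le\|\cdot\|_*$. Eigenvalues $\lambda_i$ are listed in decreasing order, and $C^+$ is the pseudoinverse. Time averages are
$$
\langle f\rangle=\limsup_{T\to\infty}\frac1T\int_0^Tf_t\,dt .
$$
"Almost every $C_0$" refers to the volume induced on $\mathcal M_k$ by the Frobenius product. It covers every random initialization with a density.

## 3 Two identities for the covariance

Let $\varphi_{t,s}(G)$ be the solution of the Riccati equation in (2) that equals $G\succeq0$ at time $s$. Let $E_{t,s}(G)$ be the transition matrix of $A-\varphi_{t,s}(G)S$, and put $\kappa=1+4L^2$.

**Lemma 3.1 (Error representation).** *Let Assumption 1 hold.*

*(a) Equation (4) has global solutions in $\mathcal M_k$, and $|C_t|\le L+e^{-t}(|C_0|-L)$. The same bound holds for positive semidefinite solutions of the Riccati equation.*

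*(b) If $|G|\le2L$, then $|E_{t,s}(G)|^2\le\kappa e^{-(t-s)/(2\kappa)}$.*

*(c) If $|P_{t_0}|,|C_{t_0}|\le2L$, then, as $t\to\infty$,*
$$
P_t-C_t=\int_{t_0}^tE_{t,s}(C_s)\,\Delta_s\,E_{t,s}(C_s)^\top ds+o(1). \tag{6}
$$
*In particular, $\langle\|P-C\|_*\rangle\le2\kappa^2\langle\varepsilon^2\rangle$ and $\limsup\lambda_i(C_t)\le\limsup\lambda_i(P_t)$.*

The orthogonal projector onto the tangent space of $\mathcal M_k$ at $C$ is $\mathcal P_CM=M-\Pi^\perp M\Pi^\perp$. Thus $F_t(C)=\mathcal P_C\mathcal R_t(C)$.

**Lemma 3.2 (Linearization).** *Put $\bar A=A-CS$. On the tangent space, $\mathcal P_CDF_t(C)=\mathcal B+\mathcal W$, where*
$$
\mathcal BM=\mathcal P_C(\bar AM+M\bar A^\top),\qquad \mathcal WM=\Delta MC^++C^+M\Delta . \tag{7}
$$
*We have $\|\mathcal B\|\le2|\bar A|$. The operator $\mathcal W$ is self-adjoint. Its eigenvalues are $\lambda_j(\Delta)/\lambda_i(C)$, for $i\le k$ and $j\le d-k$, together with zeros. In particular, $\operatorname{Tr}\mathcal W=\varepsilon^2\operatorname{Tr}C^+$.*

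Both lemmas are proved in Appendix A, with standard tools. Identity (6) comes from the Alekseev–Gröbner formula, and $\mathcal W$ is the Weingarten map, whose role in DLRA is described in [11].

## 4 A lower bound

**Theorem 4.1 (Loss of a factor $d$).** *There are absolute constants $L_0,\sigma_0,c>0$ with the following property. Let $4\le k<d$, $0<\sigma\le\sigma_0$ and $\eta>0$. There is a system satisfying Assumption 1 with $L=L_0$, with smooth $A$ and $H$, a scalar observation and a constant $Q$ of rank $k$, such that:*

*(i) For all large $t$, $\lambda_i(P_t)\le\sigma+\eta$ if $i\ge4$, and $\lambda_i(P_t)\le\eta$ if $i>k+2$.*

*(ii) For almost every $C_0$,*
$$
\langle|P-C|\rangle\ge c\min\{1,(d-k)\sigma\}.
$$

*(iii) If $(d-k)\sigma\ge1$, then $\chi\ge c$ for almost every $C_0$.*

*The coefficients can be taken periodic if "almost every $C_0$" is replaced by "every $C_0$ in a nonempty open set".*

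The proof is in Appendix B.

Take $\eta=\sigma/d$. The best rank-$k$ approximation of $P_t$ then has error at most $3\sigma$, even in nuclear norm. For $\sigma\le1/(d-k)$, the filter is worse by a factor of order $d-k$, even in spectral norm. In case (iii), its mean square error grows exponentially along a sequence of times, by (5). On the same system, the estimate $0$ has bounded mean square error.

### 4.1 The construction

By Lemma 3.2, a neglected direction carrying noise of order one pulls a retained direction of variance $\sigma$ towards itself at a rate of order $1/\sigma$. This is how the filter normally corrects a poor subspace. We let the neglected noise visit $d-k$ directions in turn. Each direction pulls only during its visit, and dissipation undoes the effect before the next one.

Put $N=d-k$. Let $e_0,\dots,e_N$ be orthonormal, let $V$ be their span, and let $\Pi_w$ be the projector onto $V^\perp$, which has dimension $k-1$. We will trap the filter at
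$$
C_*=e_0e_0^\top+\sigma\Pi_w .
$$
Fix a smooth $\beta:\mathbb R\to[0,1]$ that is positive exactly on $(0,1)$, and set
$$
p=\int_0^1\beta^2,\qquad c_0=\frac12\int_0^1\sin\frac{2\beta}5,\qquad g=\frac{e^{\tau+1}}{2c_0(1-e^{-p/2})}.
$$
Here $\tau\ge2$ is an absolute constant, chosen so large that
$$
e^{1-2\tau}(1+2g)<1. \tag{8}
$$

A *cycle* in direction $j\in\{1,\dots,N\}$ lasts for a time $\tau$. In its local time $s$, and for a parameter $\xi\in[0,1]$, let
$$
\phi(s)=\tfrac15\Big[\beta\big(\tfrac{4s-1}3\big)-\xi\beta(4s)\Big],\qquad h(s)=\beta(s-1).
$$
Thus $\phi$ is supported in $[0,1]$ and $h$ in $[1,2]$. During the cycle,
$$
\begin{aligned}
A&=-I+(\sin^2\phi+\tfrac12h^2)\,e_0e_0^\top+\sin2\phi\;e_je_0^\top,\qquad H=h\,(e_0-ge_j)^\top,\\
Q&=2bb^\top+2\sigma\Pi_w,\qquad b=\cos\phi\,e_0-\sin\phi\,e_j .
\end{aligned} \tag{9}
$$
The system is *idle* when $\phi=h=0$. A *run* consists of $\ell$ consecutive cycles in one direction. A *period* consists of the runs $j=1,\dots,N$, followed by enough idle time to make its length
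$$
T=\ell\max\{N\tau,1/\sigma\}.
$$
A rotation of coordinates will make $Q$ constant at the end of the proof.

**Proposition 4.2 (An attracting covariance with an unstable mean).** *There is an absolute $\sigma_0\in(0,1]$ such that, for each $\sigma\le\sigma_0$, some $\xi$ gives the following for all $\ell$. The matrix $C_*$ is a constant solution of (4), and the derivative of the period map at $C_*$ has spectral radius less than one. If $N\sigma\ge1$, the matrix $\Psi_{T,0}$ along $C_*$ has spectral radius at least $e^{T/\tau}$.*

This is also proved in Appendix B.

**Remark 4.3 (Role of the noise term).** The covariance of the filter of [3] solves the Riccati equation with $Q$ replaced by $\Pi Q\Pi$. Lemma 3.1(b) therefore gives $\chi\le-1/(4\kappa)$ for that filter, at every rank. The divergence in Theorem 4.1 is thus caused by the term $\Gamma^{-1}UQ\Pi^\perp$ in (3). Removing it sacrifices accuracy: for $A=-I$, the subspace would never move.

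**Remark 4.4 (Other distances).** Replacing the JMCO criterion by a Wasserstein distance is suggested in [2]. Every law supported on a $k$-dimensional affine subspace is at squared $W_2$-distance at least $\sum_{i>k}\lambda_i(G)$ from $\mathcal N(m,G)$, and spectral truncation attains this value. For Gaussian laws, the $W_2$ step therefore coincides with the Frobenius step and does not avoid the lower bound.

## 5 A matching upper bound

A flow that maps a set of finite volume into itself cannot keep expanding volume. This principle is familiar from the positivity of entropy production [12]. By Lemma 3.2, the defect contributes $\varepsilon^2\operatorname{Tr}C^+$ to the expansion rate, and this gives a bound on it.

**Proposition 5.1 (A priori bound on the defect).** *Under Assumption 1, for almost every $C_0$,*
$$
\langle\varepsilon^2\operatorname{Tr}C^+\rangle\le4L^2dk .
$$

**Theorem 5.2 (Accuracy and stability).** *Let Assumption 1 hold, let $0\le r<k<d$, and suppose that $\limsup_t\lambda_{r+1}(P_t)\le\sigma$. Put $\delta=\frac{k}{k-r}\,d\sigma$. There is a constant $K$, depending only on $L$, such that for almost every $C_0$,*
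$$
\langle\|P-C\|_*\rangle\le K\delta,\qquad
\big\langle\min\{1,\mathbb E|\bar m-m|^2\}\big\rangle\le K\delta,\qquad
\chi\le-K^{-1}+K\delta .
$$

Both statements are proved in Appendix C.

For $r=3$ and $4\le k\le d/2$, we have $\delta\le4d\sigma$ and $d-k\ge d/2$. Moreover $\langle|P-C|\rangle\le L$ always. So for fixed $L\ge L_0$ and $\sigma\le\sigma_0$, Theorems 4.1 and 5.2 identify the worst-case spectral error as $\min\{1,d\sigma\}$ and the stability threshold as $1/d$, both up to constants.

**Corollary 5.3 (The rank must grow with the dimension).** *Let $(\omega_i)_{i\ge4}$ be positive and nonincreasing, and let $d\ge2/\sigma_0$ and $6\le k\le d/2$. Consider the systems satisfying Assumption 1 with $L=L_0$ and $\limsup_t\lambda_i(P_t)\le\omega_i$ for $4\le i\le d$.*

*(a) If $d\,\omega_{k+2}\ge4$, one of them has $\chi>0$ for almost every $C_0$.*

*(b) If $d\,\omega_{\lfloor k/2\rfloor+1}<1/(2K^2)$, each of them has $\chi<0$ for almost every $C_0$.*

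*Proof.* For (a), use Theorem 4.1 with $\sigma=1/(d-k)$ and $\eta=\min\{\sigma,\omega_d\}$. For (b), use Theorem 5.2 with $r=\lfloor k/2\rfloor$. ∎

The critical rank is thus of order $d^{1/s}$ for $\omega_i=i^{-s}$ with $s>1$, and of order $\log d$ for geometric decay.

**Remark 5.4 (Both qualifications are needed).** The time average cannot be replaced by a bound at all large times. In the periodic example, the proof gives $\limsup_t|P_t-C_t|\ge c_1/2$ on an open set of initial data, with $c_1$ absolute, however small $\sigma$ is. The null set cannot be removed either. Take $A=-I$, $H=0$ and $Q=2e_0e_0^\top+2\sigma\Pi_0$, where $\Pi_0$ is a rank-$k$ projector with $\Pi_0e_0=0$. Then $\sigma\Pi_0$ is an equilibrium of (4) with limiting error one.

## 6 The time-invariant case

For constant coefficients, $P_t$ converges to the positive semidefinite solution $P_\infty$ of $\mathcal R(P_\infty)=0$. Stability of an equilibrium of (4) constrains the whole spectrum of (7), whereas Proposition 5.1 used only its trace. This removes the dimension from the bound.

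**Theorem 6.1 (Stable steady states).** *Let Assumption 1 hold with constant coefficients. Let $C\in\mathcal M_k$ be an equilibrium of (4) whose linearization has no eigenvalue with positive real part. Then*
$$
\|P_\infty-C\|_*\le208\,\kappa^2L^2\sum_{i>\lfloor k/2\rfloor}\lambda_i(P_\infty).
$$

The proof is in Appendix D. The theorem does not assert that such an equilibrium exists or that trajectories converge.

## 7 Conclusion and Perspectives

For dissipative linear signals, approximate low rank of the exact covariance does imply a small time-averaged defect for almost every initialization. The implication costs a factor of the dimension. Theorem 4.1 shows that neither a finer analysis nor a random initialization can remove this factor.

The constants in the examples are large, and we have not quantified the time needed to enter the basin of $C_*$. Persistent perturbations, such as rounding or sampling errors, may push the filter out of that basin. Our results do not cover finite ensembles, nonlinear drifts or the enriched filter of [2].

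## References

1. O. Koch, C. Lubich. Dynamical low-rank approximation. *SIAM J. Matrix Anal. Appl.* 29 (2007).
2. Y. Kazashi, Y. Marzouk, F. Nobile, F. Zoccolan. Dynamical low-rank filters for data assimilation. arXiv:2607.27432.
3. F. Nobile, T. Trigo Trindade. Dynamical low-rank approximations for Kalman filtering. arXiv:2509.11210.
4. C. Le Bris, P. Rouchon. Low rank approximation for the numerical simulation of high dimensional Lindblad and Riccati equations. arXiv:1207.4580.
5. S. Bonnabel, M. Lambert, F. Bach. Low-rank plus diagonal approximations for Riccati-like matrix differential equations. arXiv:2407.03373.
6. E. Kieri, C. Lubich, H. Walach. Discretized dynamical low-rank approximation in the presence of small singular values. *SIAM J. Numer. Anal.* 54 (2016).
7. M. Dolbeault, P. Sachsenmaier, F. Zoccolan. Accurate rank-controlled step-truncation methods for matrix differential equations. arXiv:2611.29710.
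8. D. Tsuzuki, K. Ohki. Low-rank approximated Kalman–Bucy filters using Oja's principal component flow for linear time-invariant systems. arXiv:2403.03104.
9. M. Ghashami, A. Desai, J. M. Phillips. Improved practical matrix sketching with guarantees. *Proc. ESA* (2014).
10. E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332.
11. F. Feppon, P. F. J. Lermusiaux. A geometric approach to dynamical model order reduction. *SIAM J. Matrix Anal. Appl.* 39 (2018).
12. D. Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. *J. Stat. Phys.* 85 (1996).
13. T. Y. Hou, Z. Li, Z. Zhang. Asymptotic escape of spurious critical points on the low-rank matrix manifold. arXiv:2107.09207.
14. I. C. Gohberg, M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators.* AMS, 1969.

## A Proofs concerning the covariance identities

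**Proof of Lemma 3.1.** (a) Let $\Phi_{t,s}$ be the transition matrix of $A$, so that $|\Phi_{t,s}|^2\le e^{-(t-s)}$. Since $\dot C\preceq AC+CA^\top+Q$,
$$
C_t\preceq\Phi_{t,s}C_s\Phi_{t,s}^\top+\int_s^t\Phi_{t,u}Q(u)\Phi_{t,u}^\top du . \tag{10}
$$
The same holds for Riccati solutions, and the norm bounds follow. Moreover,
$$
\tfrac d{dt}\log\det\Gamma=2\operatorname{Tr}(\Pi A)+\operatorname{Tr}(QC^+)-\operatorname{Tr}(CS)
$$
is bounded below. Hence $C_t$ stays in a compact subset of $\mathcal M_k$ on bounded intervals.

(b) Write $G_u=\varphi_{u,s}(G)$, so that $|G_u|\le2L$. Let $y$ solve $\dot y=-(A-G_uS)^\top y$ on $[s,t]$. Then $y_s=E_{t,s}(G)^\top y_t$, and
$$
\tfrac d{du}\,y^\top G_uy=y^\top Qy+|HG_uy|^2,
$$
$$
\tfrac d{du}|y|^2\ge|y|^2-2|Hy|\,|HG_uy|\ge\tfrac12|y|^2-2L|HG_uy|^2 .
$$
Thus $v=|y|^2+2L\,y^\top G_uy$ satisfies $|y|^2\le v\le\kappa|y|^2$ and $\dot v\ge v/(2\kappa)$. This proves (b).

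(c) The derivative of $\varphi_{t,s}$ at $G$ is $M\mapsto E_{t,s}(G)ME_{t,s}(G)^\top$. Therefore
$$
\tfrac d{ds}\varphi_{t,s}(C_s)=-E_{t,s}(C_s)\Delta_sE_{t,s}(C_s)^\top,
$$
and the integral in (6) equals $\varphi_{t,t_0}(C_{t_0})-C_t$. Applying (b) along the segment from $C_{t_0}$ to $P_{t_0}$ gives $P_t-\varphi_{t,t_0}(C_{t_0})\to0$. The integral in (6) is positive semidefinite, with trace at most $\kappa\int_{t_0}^te^{-(t-s)/(2\kappa)}\varepsilon_s^2\,ds$. The last two assertions follow. ∎

The same segment argument shows that changing $P_0$ changes $P_t$ by $o(1)$.

**Proof of Lemma 3.2.** Differentiating $\Pi^\perp C=0$ and $(\Pi^\perp)^2=\Pi^\perp$ in a tangent direction $M$ gives
$$
D\Pi^\perp[M]=-\Pi^\perp MC^+-C^+M\Pi^\perp .
$$
Hence $-D\Delta[M]$ equals $\mathcal WM$ plus terms of the form $\Pi^\perp(\cdot)\Pi^\perp$, which $\mathcal P_C$ removes. Also $D\mathcal R_t(C)[M]=\bar AM+M\bar A^\top$. This proves (7).

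Let $v_i$ be orthonormal eigenvectors of $C$ spanning its range, and let $w_j$ be orthonormal eigenvectors of $\Delta$ spanning $\ker C$. The matrices $v_iw_j^\top+w_jv_i^\top$ are orthogonal eigenvectors of $\mathcal W$ with the stated eigenvalues. Their orthogonal complement in the tangent space is $\{M=\Pi M\Pi\}$, on which $\mathcal W$ vanishes. ∎

## B Proofs concerning the lower bound

Since $|\phi|\le1/5$, $|h|\le1$ and $\phi h=0$, the matrix $A$ in (9) satisfies $|A+I|\le1/2$. Also $|Q|\le2$ and $|S|\le1+g^2$. So every concatenation of cycles and idle intervals is smooth and satisfies Assumption 1 with an absolute constant.

**Proof of Proposition 4.2.**

*The constant solution.* Substituting (9) gives $\mathcal R_t(C_*)=2\sin^2\phi\;e_je_j^\top=\Delta$. Thus $F_t(C_*)=0$. Along this solution,
$$
\bar A=-I+(\sin^2\phi-\tfrac12h^2)\,e_0e_0^\top+\sin2\phi\;e_je_0^\top+gh^2e_0e_j^\top .
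$$

*One cycle.* For $\theta\ge0$, consider $\dot y=(\bar A+I+\theta\Delta)y$ on $V$. Only two coordinates move:
$$
\dot y_0=(\sin^2\phi-\tfrac12h^2)y_0+gh^2y_j,\qquad \dot y_j=\sin2\phi\;y_0+2\theta\sin^2\phi\;y_j .
$$
Define
$$
a(s)=\int_0^s\sin^2\phi,\qquad a=a(1)\le\tfrac1{25},\qquad \mathcal I(\theta)=\int_0^1\sin2\phi(s)\,e^{(1-2\theta)a(s)}ds .
$$
Solving on $[0,1]$ and then on $[1,2]$, and using the definition of $g$, shows that a cycle acts by
$$
y_j^{\rm new}=e^{2\theta a}\big(y_j+\mathcal I(\theta)y_0\big),\qquad
y_0^{\rm new}=e^{a-p/2}y_0+\frac{e^{\tau+1}}{c_0}\,y_j^{\rm new}. \tag{11}
$$

*Choice of $\xi$.* We have $\phi\le0$ on $[0,1/4]$ and $\phi\ge0$ on $[1/4,1]$, and $a(s)$ is nondecreasing. Hence, for every $\xi\in[0,1]$,
$$
\mathcal I(0)\ge e^{a(1/4)}\Big(\frac34-\frac14\Big)\int_0^1\sin\frac{2\beta}5\ \ge c_0 .
$$
For $\xi=0$, $\mathcal I(\theta)$ is positive. For $\xi=1$ and $\theta\ge1$,
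$$
\mathcal I(\theta)\le e^{-(2\theta-1)a(1/4)}-e^{-(2\theta-1)a(1/8)}\int_0^{1/8}|\sin2\phi| .
$$
Since $a(1/8)<a(1/4)$, this is negative for all $\theta\ge1/\sigma_0$, with an absolute $\sigma_0\le1$. By continuity, for each $\sigma\le\sigma_0$ we can choose $\xi$ so that $\mathcal I(1/\sigma)=0$.

*Instability of the mean.* If $N\sigma\ge1$, a period consists of $N\ell=T/\tau$ cycles and nothing else. On $V$, the transition matrix of $\bar A$ over a cycle is $e^{-\tau}$ times the map (11) with $\theta=0$. Its entries are nonnegative, and its $(0,0)$ entry is at least $e$. The product over a period is nonnegative with $(0,0)$ entry at least $e^{T/\tau}$. Its spectral radius is at least that entry.

*Stability of the covariance.* Since $F_t(C_*)=0$, the variational equation is $\dot M=(\mathcal B+\mathcal W)M$ on the fixed tangent space at $C_*$. A tangent matrix has zero block on $\operatorname{span}(e_1,\dots,e_N)$. With $\Pi_V=I-\Pi_w$, it is determined by the following components, each of which solves a closed equation.

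1. The block $\Pi_wM\Pi_w$ decays like $e^{-2t}$.

2. For $w\in V^\perp$, the vector $x=\Pi_VMw$ solves $\dot x=(\bar A-I+\Delta/\sigma)x$. So $y=e^{2t}x$ obeys (11) with $\theta=1/\sigma$. Because $\mathcal I(1/\sigma)=0$, all cycle maps are upper triangular in the basis $e_0,\dots,e_N$. The multipliers of $x$ over a period are
$$
e^{N\ell(a-p/2)-2T}\qquad\text{and}\qquad e^{2a\ell/\sigma-2T}.
$$
Both are less than one, since $T\ge N\ell\tau$ and $T\ge\ell/\sigma$.

3. The vector $x=\Pi_VMe_0$ solves
$$
\dot x=(\bar A+\bar A_{00}I+\Delta)x+gh^2x_je_0,
$$
where we used $\Pi_VMe_j=x_je_0$. Put $y=e^{2t}x$. On $[0,1]$, the generator for $y$ has norm at most one. On $[1,2]$, we have $\dot y_0=-h^2y_0+2gh^2y_j$ and $\dot y_i=-\frac12h^2y_i$ for $i\ge1$, so the transition matrix has norm at most $1+2g$. Elsewhere $y$ is constant. By (8), every cycle strictly contracts $x$, and so does idle time.

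All multipliers therefore have modulus less than one. ∎

To reach almost every initial condition, we use the idle dynamics. This is a gradient flow of the type studied in [13]. The proof below relies on Proposition 5.1, which is proved independently in Appendix C.

**Lemma B.1.** *For the permanently idle system, $C_t\to C_*$ for almost every $C_0$.*

*Proof.* Here $A=-I$, $H=0$ and $Q=2C_*$. Thus
$$
\dot C=-2(C-C_*)-\Delta=-2\mathcal P_C(C-C_*),\qquad
\tfrac d{dt}\varepsilon^2=-2\operatorname{Tr}(\Pi^\perp QC^+Q\Pi^\perp)\le0 .
$$
If $\varepsilon_t\to0$, the first equation gives $C_t\to C_*$.

Suppose instead that $\varepsilon_t$ has a positive limit and that Proposition 5.1 applies to $C_0$. Then $\liminf\operatorname{Tr}C_t^+<\infty$, so the trajectory has a limit point $\bar C\in\mathcal M_k$. The function $\|C-C_*\|_{\mathrm F}^2$ decreases strictly away from equilibria, so $\bar C$ is an equilibrium. This gives $\bar C=C_*\bar\Pi$, where $\bar\Pi$ projects onto the range of $\bar C$. The two matrices have equal rank, so their ranges coincide. Hence $\varepsilon=0$ at $\bar C$, a contradiction. ∎

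**Proof of Theorem 4.1.** Choose $\xi$ as in Proposition 4.2, and choose $\ell$ with $2L_0e^{-\ell\tau}\le\eta$. All schedules below are concatenations of periods and idle intervals. Since $P_0$ affects $P_t$ only by $o(1)$, we may fix it.

*Spectrum of the exact covariance.* Apply (10) to $P$ with $s=t-\ell\tau$. For large $t$, the first term is at most $\eta I$. The interval $(s,t)$ meets at most two runs, say in directions $j$ and $j'$. During this interval, $\operatorname{span}(e_0,e_j,e_{j'})$ contains $b$ and is invariant under $A$, while $A=-I$ on $V^\perp$. Therefore
$$
P_t\preceq G_t+\sigma\Pi_w+\eta I,\qquad \operatorname{rank}G_t\le3 .
$$
Weyl's inequalities give (i).

*Variance missed by the filter.* Apply (6) to the constant solution $C_*$. The generator of $E_{t,s}$ has norm at most $3L_0^2$. So there is an absolute $\delta_0\le1/8$ with $|E_{t,s}-I|\le1/2$ for $t-s\le\delta_0$. On the part $[1/2,3/4]$ of a cycle, $\sin^2\phi$ is bounded below by a positive absolute constant. Consequently, on the part $[5/8,3/4]$ of every sufficiently late cycle,
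$$
e_j^\top(P_t-C_*)e_j\ge\frac12\int_{t-\delta_0}^t\sin^2\phi-o(1)\ge c_1, \tag{12}
$$
with an absolute $c_1>0$.

*Eventually periodic schedules.* By Proposition 4.2, the period map attracts an open neighbourhood $\mathcal N$ of $C_*$. Suppose that the schedule consists only of periods after time $t'$, and that $C_{t'}\in\mathcal N$. Then $C_t\to C_*$, so $|P_t-C_t|\ge c_1/2$ at all late times covered by (12). There are $N\ell/T=\min\{1/\tau,N\sigma\}$ cycles per unit time. Hence
$$
\liminf_{t\to\infty}\frac1t\int_0^t|P-C|\ge\frac{c_1}{16\tau}\min\{1,N\sigma\}. \tag{13}
$$

Now let $N\sigma\ge1$. The transition matrices of $A-C_tS$ over successive periods are invertible. They converge to a matrix $\Theta$ of spectral radius $\rho\ge e^{T/\tau}$. Split $x=x'+x''$ along the spectral subspace of $\Theta$ for modulus $\rho$ and its invariant complement. For any $\rho'<\rho$, there are adapted norms in which every matrix close to $\Theta$ preserves the cone $|x''|\le|x'|$ and, on that cone, multiplies $|x'|$ by at least $\rho'$. The finitely many earlier factors are invertible. Thus, along $t=t'+nT$,
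$$
\liminf_{n\to\infty}t^{-1}\log|\Psi_{t,0}|\ge1/\tau . \tag{14}
$$
Taking $t'=0$ proves the periodic version of the theorem.

*Almost every initial condition.* Let $\nu$ be a probability measure equivalent to the volume on $\mathcal M_k$. We build the schedule in stages.

Suppose that $i-1$ stages have been fixed. Flow maps are local diffeomorphisms, so preimages of null sets are null. By Lemma B.1, we can append an idle interval at whose end $C_t\in\mathcal N$, except for initial data of $\nu$-measure at most $2^{-i}$.

If periods followed forever, (13) would hold for the remaining data, and so would (14) when $N\sigma\ge1$. We can therefore append a finite positive number of periods, ending at a time $t_i$, such that the expressions in these bounds at time $t_i$ are at least half their right-hand sides, outside a further set of measure $2^{-i}$. Later stages do not alter these values.

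By the Borel–Cantelli lemma, almost every $C_0$ satisfies the halved bounds at all but finitely many $t_i$. This proves (ii) and (iii).

*Constant noise.* Let $O_t$ be the rotation by the angle $\phi$ in the plane $(e_0,e_j)$ that takes $b$ to $e_0$. It is smooth and equals $I$ at the ends of cycles and during idle time. The process $O_tX_t$ has coefficients
$$
OAO^\top+\dot OO^\top,\qquad OQO^\top=2C_*,\qquad HO^\top .
$$
The matrix $\dot OO^\top$ is skew-symmetric with norm $|\dot\phi|$, so Assumption 1 holds with an absolute $L_0$. Equations (2) and (4) transform by $P\mapsto OPO^\top$ and $C\mapsto OCO^\top$, and $\Psi_{t,0}$ becomes $O_t\Psi_{t,0}$. Statements (i)–(iii) are unchanged. ∎

## C Proofs concerning the upper bound

**Proof of Proposition 5.1.** For $\rho>L$, let $\mathcal K_\rho=\{C\in\mathcal M_k:|C|<\rho\}$. This set has finite volume. Indeed, the pairs $(\Pi,M)$, with $\Pi$ a rank-$k$ projector and $M=\Pi M\Pi$ symmetric, form a vector bundle over the Grassmannian of the same dimension as $\mathcal M_k$. The set $\mathcal K_\rho$ lies in the image of the compact part $|M|\le\rho$ under the smooth map $(\Pi,M)\mapsto M$.

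By Lemma 3.1(a), the flow maps $\mathcal K_\rho$ injectively into itself. Its Jacobian $J_t$ therefore satisfies
$$
\int_{\mathcal K_\rho}J_t\le\operatorname{vol}\mathcal K_\rho .
$$
Markov's inequality and the Borel–Cantelli lemma show that, for almost every $C_0\in\mathcal K_\rho$, we have $J_n\le n^2$ for all large integers $n$.

Liouville's formula, Lemma 3.2 and $\dim\mathcal M_k\le dk$ give
$$
\log J_n=\int_0^n\operatorname{Tr}(\mathcal B+\mathcal W)\,dt\ge\int_0^n\big(\varepsilon^2\operatorname{Tr}C^+-2dk\,|\bar A|\big)dt .
$$
Moreover $\limsup|\bar A|\le L+L^2\le2L^2$. This proves the bound along integer times, which suffices because $\varepsilon^2\operatorname{Tr}C^+\ge0$. Finally, let $\rho\to\infty$ through the integers. ∎

**Proof of Theorem 5.2.**

*The covariance.* We have $\operatorname{Tr}C^+\ge(k-r)/\lambda_{r+1}(C)$, and $\limsup\lambda_{r+1}(C_t)\le\sigma$ by Lemma 3.1(c). Proposition 5.1 gives $\langle\varepsilon^2\rangle\le4L^2\delta$. Hence $f_t=\|P_t-C_t\|_*$ satisfies $\langle f\rangle\le8\kappa^2L^2\delta$.

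*The exponent.* Take $t_0$ as in Lemma 3.1(c), and write $A-CS=(A-PS)+(P-C)S$. Lemma 3.1(b), variation of constants and Gronwall's inequality give, for $t\ge s\ge t_0$,
$$
|\Psi_{t,s}|\le\sqrt\kappa\,\exp\Big(-\frac{t-s}{4\kappa}+\sqrt\kappa L\int_s^tf\Big). \tag{15}
$$
Thus $\chi\le-1/(4\kappa)+\sqrt\kappa L\langle f\rangle$.

*The mean.* The difference $z=\bar m-m$ solves
$$
dz=(A-CS)z\,dt+(P-C)H^\top(dZ-H\bar m\,dt),
$$
and the innovation in the last bracket is a standard Brownian increment.

Put $\vartheta=1/(8\kappa^{3/2}L)$. Call $t>t_0$ *good* if $\int_s^tf\le\vartheta(t-s)$ for all $s\in[t_0,t]$. By the one-sided Hardy–Littlewood inequality, the remaining times in an interval $[t_0,t_1]$ have measure at most $\vartheta^{-1}\int_{t_0}^{t_1}f$.

At a good time, (15) gives $|\Psi_{t,s}|^2\le\kappa e^{-(t-s)/(4\kappa)}$. Since $\|P-C\|_{\mathrm F}^2\le2Lf$, Itô's isometry yields
$$
\mathbb E|z_t|^2\le\kappa e^{-(t-t_0)/(4\kappa)}\,\mathbb E|z_{t_0}|^2+2\kappa L^2\int_{t_0}^te^{-(t-s)/(4\kappa)}f_s\,ds .
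$$
Averaging gives $\langle\min\{1,\mathbb E|z|^2\}\rangle\le(\vartheta^{-1}+8\kappa^2L^2)\langle f\rangle$. ∎

## D Proof concerning steady states

**Proof of Theorem 6.1.** By Lemma 3.1, $C\preceq P_\infty\preceq LI$. Hence $\|\mathcal B\|\le\gamma:=4L^2$. Every eigenvalue of $\mathcal B+\mathcal W$ lies within $\gamma$ of the spectrum of $\mathcal W$, which is contained in $[0,\infty)$. As its real part is nonpositive, its modulus is at most $\gamma$.

Consider the perturbation determinant (see [14])
$$
D(\zeta)=\det\big(I-\mathcal W(\zeta-\mathcal B)^{-1}\big)=\frac{\det(\zeta-\mathcal B-\mathcal W)}{\det(\zeta-\mathcal B)} .
$$
It has no zeros or poles in $|\zeta|>\gamma$, and there
$$
\log D(\zeta)=-\operatorname{Tr}\mathcal W/\zeta+O(\zeta^{-2}).
$$
On $|\zeta|=2\gamma$, the resolvent has norm at most $1/\gamma$. The singular value inequality $|\det(I-M)|\le\prod_i(1+s_i(M))$ then bounds $\log|D|$ by $\sum_i\log(1+\lambda_i(\mathcal W)/\gamma)$. Integrating against a nonnegative weight of mean one gives
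$$
\frac{\operatorname{Tr}\mathcal W}{4\gamma}=\frac1{2\pi}\int_0^{2\pi}(1-\cos\alpha)\log|D(2\gamma e^{\mathrm i\alpha})|\,d\alpha\le\sum_i\log\Big(1+\frac{\lambda_i(\mathcal W)}\gamma\Big).
$$

Let $r=\lfloor k/2\rfloor$. Apply $\log(1+x)\le x/8+5/4$ to the at most $rk$ eigenvalues $\lambda_j(\Delta)/\lambda_i(C)$ with $j\le r$. Apply $\log(1+x)\le x$ to the others. Absorbing $\frac12\operatorname{Tr}\mathcal W$ and dividing by $\operatorname{Tr}C^+$, we obtain
$$
\varepsilon^2\le\frac{10\gamma rk}{\operatorname{Tr}C^+}+8\sum_{j>r}\lambda_j(\Delta). \tag{16}
$$

Put $\Sigma=\sum_{i>r}\lambda_i(P_\infty)$. Since $C\preceq P_\infty$, the Cauchy–Schwarz inequality gives $\operatorname{Tr}C^+\ge(k-r)^2/\Sigma$. Also $rk\le2(k-r)^2$. So the first term in (16) is at most $80L^2\Sigma$.

Let $\Pi'$ project onto eigenvectors of $P_\infty$ with indices $i>r$. Interlacing, Ky Fan's principle and $\mathcal R(P_\infty)=0$ give
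$$
\sum_{j>r}\lambda_j(\Delta)\le\sum_{j>r}\lambda_j(Q)\le\operatorname{Tr}(\Pi'Q)=\operatorname{Tr}\big(\Pi'(P_\infty SP_\infty-AP_\infty-P_\infty A^\top)\big)\le3L^2\Sigma .
$$
Hence $\varepsilon^2\le104L^2\Sigma$. Lemma 3.1(c), applied to the constant solution $C$, completes the proof. ∎
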